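# Preemptive scheduling with rejection between related and unrelated machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study preemptive scheduling on parallel machines where jobs may be rejected at a penalty, and the objective is the makespan plus the total penalty. Hoogeveen, Skutella & Woeginger gave an FPTAS for uniformly related machines and proved APX-hardness for unrelated machines. We determine what happens in between, when the matrix of processing times is given as a product of two positive matrices of inner dimension $d$.

Our main result concerns $d=3$. For every fixed $\varepsilon>0$, a $(1+\varepsilon)$-approximation can be computed in time $N^{O(\log N(\log\log N)^4)}$, where $N$ is the input length. Under the Exponential Time Hypothesis and for small $\varepsilon$, this exponent is optimal up to a power of $\log\log N$. For $d=2$ there is a PTAS, but no FPTAS unless P=NP. For $d\ge4$, approximation within some constant factor is NP-hard.

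**Key words.** scheduling – preemption – rejection – low rank – approximation scheme – Exponential Time Hypothesis

## 1. Introduction

Let $M_1,\dots,M_m$ be parallel machines that provide $d$ resources each, and let $J_1,\dots,J_n$ be jobs. Machine $M_i$ has a speed vector $s_i\in\mathbb Q_{>0}^d$. Job $J_j$ has a demand vector $b_j\in\mathbb Q_{>0}^d$ and a rejection penalty $e_j\ge 0$. Its processing time on $M_i$ is
$$p_{ij}=\sum_{k=1}^d b_{jk}/s_{ik}.$$
We reject some jobs and schedule the others preemptively. At any moment, a machine works on at most one job and a job runs on at most one machine. The cost is the makespan plus the penalties of the rejected jobs. We denote this problem by $R^{(d)}|pmtn|\mathrm{Rej}+C_{\max}$. The vectors and the number $m$ are part of the input, whose length is $N$.

Hoogeveen, Skutella & Woeginger [8] obtained a fully polynomial time approximation scheme (FPTAS) for uniformly related machines, which is the case $d=1$. For unrelated machines, where $d$ is unbounded, they proved APX-hardness and gave a 1.58-approximation. We ask how the first case turns into the second as $d$ grows. We know of no earlier work on this question.

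The parameter $d$ was introduced for non-preemptive makespan minimization by Bhaskara, Krishnaswamy, Talwar & Wieder [3], who gave a quasi-polynomial scheme for $d=2$ and proved APX-hardness for $d=4$. Chen, Marx, Ye & Zhang [4] proved APX-hardness for $d=3$; see also [5, 13]. These results do not settle our problem, in which scheduling a given set of jobs is a linear program and only the choice of the set is difficult.

**Approximability.** The values $d=1,2,3,4$ lead to four different answers, shown in Table 1. Here ETH is the Exponential Time Hypothesis, which implies that 3-SAT with $\mu$ clauses cannot be decided in time $2^{o(\mu)}$ [9]. Under ETH, three resources give a problem that has a quasi-polynomial scheme but no polynomial time approximation scheme (PTAS).

**Table 1.** Computing a $(1+\varepsilon)$-approximation with $d$ resources. The lower bounds in the last two rows hold for some constant $\varepsilon>0$.

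| $d$ | Upper bound | Lower bound |
|---|---|---|
| 1 | FPTAS [8] | exact solution NP-hard [8] |
| 2 | PTAS | no FPTAS unless P=NP |
| 3 | time $N^{O(\log N(\log\log N)^4)}$ | time $N^{\log N/(\log\log N)^{O(1)}}$ under ETH |
| $\ge4$ | ratio 1.58 [8] | NP-hard |

The lower bounds for $d=2$ and $d=3$ both exploit the rule that a job cannot run on two machines at once. For $d=3$, this rule simulates an additional resource at a subexponential cost in the size of the instance.

Our algorithms adapt several classical ideas: shifting (Baker [2]), cycle separators (Lipton & Tarjan [12]), geometric grouping (Karmarkar & Karp [10]), and portals (Arora [1]). The exponentially scaled vectors in the reductions for $d\ge3$ follow [3, 5]. The case $d=4$ is a routine use of that device, included to complete the table.

**Organization of the paper.** Section 2 gives the scheme for three resources, and Section 3 gives the PTAS for two resources. Section 4 proves the lower bounds.

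## 2. Three resources

We begin with reductions that apply to every $d$. By Lawler & Labetoulle [11], a set of jobs can be scheduled with makespan $T$ if and only if there are times $t_{ij}\ge0$ with
$$\sum_i t_{ij}/p_{ij}\ge1,\qquad \sum_i t_{ij}\le T,\qquad \sum_j t_{ij}\le T \tag{1}$$
for all its jobs and all machines. The schedule can then be built in polynomial time.

Fix $\delta=1/h$ for an integer $h\ge20$, and put $\rho=1+\delta$. The constant in $O(\delta)$ is absolute; other hidden constants may depend on $\delta$. At the cost of a factor $1+O(\delta)$, we round all speeds and demands to powers of $\rho$. Unless it is optimal to reject everything, the optimal makespan lies within a factor $\rho$ below one of polynomially many powers of $\rho$. We try each of them and scale it to 1.

For a job set $W$, let $E(W)$ be the least penalty of a solution for $W$ with makespan at most 1. A solution for $W$ is *good* if it has makespan $1+O(\delta)$ and penalty at most $E(W)$.

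Let $f_j=\min_i p_{ij}$, and call $M_i$ and $J_j$ *neighbors* if $p_{ij}\le mhf_j$. Any solution can be made to use only neighbors by moving all other work to fastest machines. The moved work then takes total time at most $mT/(mh)=\delta T$.

**Lemma 1.** *Suppose that every job has an integer layer, and that the layers of two neighbors of a machine differ by at most 2. Call the jobs of $h^2+h$ consecutive layers a window. Good solutions for the windows yield, in polynomial time, a solution with makespan $1+O(\delta)$ and penalty at most $(1+\delta)E(\{J_1,\dots,J_n\})$.*

*Proof.* For $o\in\{0,h,\dots,(h-1)h\}$ and $a\in\mathbb Z$, let $W_a$ be the window with layers in $[o+ah^2,\,o+(a+1)h^2+h)$. A job lies in two of these windows for exactly one $o$, and otherwise in one. Hence for some $o$, the sum $\sum_aE(W_a)$ is within the claimed bound. Reject every job that one of its windows rejects.

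Let $\phi_a$ rise linearly from 0 to 1 on the overlap with $W_{a-1}$, stay at 1, fall linearly on the overlap with $W_{a+1}$, and vanish elsewhere. These functions sum to 1 and have slopes of absolute value at most $\delta$. Make the window solutions use only neighbors. An accepted job in layer $\ell$ receives the convex combination of its times with coefficients $\phi_a(\ell)$. This preserves the first two conditions in (1).

The neighbors of a machine meet at most two windows, and each $\phi_a$ varies by at most $2\delta$ on them. So the bound on the loads grows by a factor of at most $1+4\delta$. □

Now let $d=3$. Write $s_{ik}=\rho^{\alpha_{ik}}$ and $b_{jk}=\rho^{\beta_{jk}}$, and view every $x\in\mathbb Z^3$ as a machine type with speeds $\rho^{x_k}$. Points are ordered coordinatewise, and "above" and "below" include equality. A *chain* is a totally ordered set. A *diagonal* is a set $x+\mathbb Z\mathbf 1$, where $\mathbf 1=(1,1,1)$. We place $M_i$ on the diagonal of $\alpha_i$ and $J_j$ on that of $\beta_j$.

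Choose integers $V=O(1)$ and $L=O(\log N)$ with $\rho^V\ge h$ and $\rho^L>3mh$. For neighbors $M_i,J_j$ define
$$y_{ij}=\beta_j-\max_k(\beta_{jk}-\alpha_{ik})\,\mathbf 1,\qquad \sigma_{ij}=\min\{\alpha_i,\;y_{ij}+V\mathbf 1\},$$
where the minimum is coordinatewise. Then $y_{ij}\le\sigma_{ij}\le\alpha_i$, and $J_j$ takes time at most $(1+3\delta)p_{ij}$ on every type above $\sigma_{ij}$. No machine lies above $y_{ij}+L\mathbf 1$, since $J_j$ would take time at most $3\rho^{-L}p_{ij}<f_j$ there.

Scale all speeds and demands by a common power of $\rho$ so that all $y_{ij}\ge0$, and put
$$D=\{x\in\mathbb Z^3: 0\le x\le\alpha_i\text{ for some }i\},\qquad \Sigma=\{x\in D: x+L\mathbf 1\notin D\}.$$
These sets have polynomial size. The set $\Sigma$ is upward closed in $D$ and contains all $y_{ij}$. Its comparability graph is connected: $D$ is connected by unit steps, the top point of $D$ on each diagonal is in $\Sigma$, and any two points on diagonals one unit step apart are comparable.

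Fix a root in this graph. The layer of $J_j$ is the distance from the root to the lowest of its points $y_{ij}$. This point is comparable with $\alpha_i$ for every neighbor $M_i$, so Lemma 1 applies. From now on we fix a window $W$, and let $\Sigma_W$ be the set of points of $D$ above some $y_{ij}$ with $J_j\in W$.

**Lemma 2.** *In polynomial time one can compute a family of cuts with the following properties. Each cut labels the diagonals meeting $\Sigma_W$ as left, right or middle, and comes with at most $\Lambda=O(\log N)$ chains in $\Sigma_W$.*

*(a) For any nonnegative weights on the diagonals, some cut has at most $3/4$ of the weight on the left and at most $3/4$ on the right.*

*(b) Let $y\le\sigma\le x$ be points of $\Sigma_W$ with $\sigma\le y+V\mathbf 1$. Unless $y$ and $x$ are both left or both right, a chain of the cut contains a point between $\sigma$ and $x$.*

*Proof.* Projecting $D$ and its unit steps along $\mathbf 1$ gives a connected subgraph of the triangular lattice. If it has fewer than three vertices, label them all middle. Otherwise extend it to a triangulation of the sphere.

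For each vertex $v$, choose a point of $\Sigma$ on that diagonal and a shortest path from it to the root in the comparability graph. Replace each link of the path by a monotone sequence of unit steps, which is a chain in $\Sigma$. Let $P_v$ be the projected walk. The distances from the root to the points of $\Sigma_W$ lie in an interval of length $O(1)$. If the chain of a link shares a diagonal with $\Sigma_W$, then its ends are within distance 2 of $\Sigma_W$. So only $O(1)$ links of $P_v$ do this.

Every face defines a cut, with its three vertices middle and all others left. Every edge $vw$ also defines a cut. Modulo 2, the closed walk $P_v+vw+P_w$ is the boundary of a set $I_{vw}$ of faces. The vertices of $P_v$ and $P_w$ are middle. Any other vertex has all its faces in $I_{vw}$ or none, and is left or right accordingly. In neither kind of cut is a left vertex adjacent to a right one.

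For (a), let the total weight be 1, and move the weight of each vertex to an incident face. We are done if some face has weight at least $1/4$, or if some $I_{vw}$ and its complement both do. Otherwise, by passing to complements, assume that every $I_{vw}$ has weight below $1/4$. For a face $F=uvw$, the sum $I_{uv}+I_{vw}+I_{wu}+\{F\}$ modulo 2 has no boundary and has weight below 1, so it is empty. Summing over all $F$ cancels each $I_{vw}$ and shows that the set of all faces is empty, a contradiction.

For (b), note that every middle point of $\Sigma_W$ differs by some $t\mathbf 1$ with $|t|<L$ from a point on one of $O(1)$ chains. Translate these chains by all integer vectors $t\mathbf 1+v$ with $|t|<L$ and $0\le v\le V\mathbf 1$, and intersect them with $\Sigma_W$. This gives the chains of the cut. A monotone unit-step path from $y$ through $\sigma$ to $x$ contains a middle point. If that point is above $\sigma$, take it. Otherwise take $\sigma$. □

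We now set up a dynamic program that splits the *objects*, namely the jobs of $W$ and their neighbors, recursively along cuts. Jobs *request* time at points of $\Sigma_W$, and machines *offer* time at points below their own type.

For vectors $z,z'$ indexed by $\Sigma_W$, write $z\preceq z'$ if $z(Y)\le z'(Y)$ for every upward closed set $Y$, where $z(Y)$ is the sum of the entries in $Y$. This can be tested by a minimum cut computation. By Hall's theorem, requests $r$ can be served by offers $o$ at points above them if and only if $r-o\preceq0$. Put
$$\tau=\lceil2\log_{4/3}N\rceil,\qquad G=\lfloor\log_4\tau\rfloor,\qquad \delta'=\frac{\delta}{G+1},\qquad \delta''=\frac{\delta}{\tau\Lambda}.$$

**Lemma 3.** *Let $z\ge0$ be supported on a chain, with nonzero entries between $N^{-O(1)}$ and $N^{O(1)}$. One can select $O(\log N/\delta')$ points of its support so that $z^\uparrow\preceq(1+\delta')z$ and $z\preceq(1+\delta')z^\downarrow$. Here $z^\uparrow$ and $z^\downarrow$ result from moving each entry up, respectively down, to the nearest selected point.*

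*Proof.* Let $F(x)$ be the total of $z$ above $x$. Group the support by the value $\lfloor\log_{1+\delta'}F(x)\rfloor$, and select the top and bottom of each group. Let $x$ be the lowest support point in an upward closed set $Y$, and let $x^+,x^-$ be the top and bottom of its group. Then
$$F(x^+)\le z^\downarrow(Y)\le z(Y)\le z^\uparrow(Y)\le F(x^-)\le(1+\delta')F(x^+).\qquad\square$$

*Pooling* replaces requests $z$ by $z^\uparrow/(1+\delta')$, and offers $z$ by $(1+\delta')z^\downarrow$. It can only decrease $r-o$ in the order $\preceq$. Pooling requests and offers on all chains of a cut leaves at most $K=O(\log^2N\log\log N)$ points in use.

Number the objects. A *split* consists of a cut and a threshold. Middle objects with numbers up to the threshold join the left side, and the other middle objects join the right side. A *node* is a sequence of at most $\tau$ splits, each with a chosen side. It determines a set $U$ of objects. There are $N^{O(\log N)}$ nodes.

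To keep the states small, we restrict the points that they may use. Consider a chain $C$ of a split applied to a set $U$. For each machine of $U$ that is above some point of $C$, take the highest such point. Number these machines so that the points satisfy $\omega_1\ge\omega_2\ge\cdots$. Mark the first number and the last number, and after each marked number $a$ mark $\lfloor(1+\delta'')a\rfloor+1$ if it exists. The *candidates* of a node are defined from the chains of all its splits:

- The points $\omega_a$ with $a$ marked are candidates of generation 0.
- If $x$ is a candidate of generation $g<G$, then on each chain the highest point below $x$ and the lowest point above $x$, where they exist, are candidates of generation $g+1$.

A node has $(\log N)^{O(G)}$ candidates. A *state* is a pair $(r,o)$ of nonnegative vectors supported on at most $17K(G+1)$ candidates, whose nonzero entries are powers of $1+\delta''$ between $N^{-O(1)}$ and $N^{O(1)}$. An entry and its position take $O((\log\log N)^2)$ bits. Hence the number of states of a node is
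$$2^{O(\log^2N(\log\log N)^4)}. \tag{2}$$

Let $T^*=1+c\delta$ for a sufficiently large absolute constant $c$. The states have the following values, and all values not specified are infinite.

- If $U$ is empty, the zero state has value 0.
- If $U=\{M_i\}$, a state has value 0 provided that $r=0$ and that $o$ is supported below $\alpha_i$ with total at most $T^*$.
- If $U=\{J_j\}$, consider a state where $o=0$ and $r$ has total at most $T^*$. Its value is 0 if the requested times suffice to complete $J_j$, and $e_j$ otherwise.
- If $|U|\ge2$, the value is the least sum of two child values, over all splits and child states with $(r_1-o_1)+(r_2-o_2)\preceq r-o$.

The order $\preceq$ is transitive and additive. So any finite value of the zero state at the root yields a solution with that penalty and with makespan at most $T^*$.

**Lemma 4.** *The zero state at the root has value at most $E(W)$.*

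*Proof.* Take a solution of penalty $E(W)$ and makespan at most $1+\delta$ that uses only neighbors. Multiply its times by $(1+3\delta)\exp(2\delta)$, and raise every positive time to at least $\delta/N$. Call the positive times *pieces*. All loads and job lengths are at most $1+O(\delta)$, and at most 2.

We construct splits and states from the root downwards, until $|U|\le1$. A piece stays intact while its job and its machine are together. When they are separated, it becomes a request of the job and an offer of the machine. A request that stems from $t_{ij}$ will always be above $\sigma_{ij}$, and an offer of $M_i$ will always be below $\alpha_i$. Requests and offers follow their owners, and each carries a generation. A *portal* of a node is a pair of a point and a generation that is in use there.

If some generation $g$ has at least $16K$ portals, we make a *portal step* for $g$. By Lemma 2(a), we can choose a cut and distribute the middle portals so that each side gets at most $3/4$ of the portals of generation $g$. The threshold for the objects is arbitrary. Otherwise we make an *object step*, with a split that gives each side at most $3/4$ of the objects. We then perform three operations.

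1. Consider each piece $t_{ij}$ whose job and machine have just been separated. By Lemma 2(b), we can assign it to a chain with a point between $\sigma_{ij}$ and $\alpha_i$. If its machine has number $l$ on that chain, let $a\le l\le a'$ be the nearest marked numbers. Replace the piece by a request at $\omega_a$ and an equal offer at $\omega_{a'}$. In addition, every numbered machine offers $2\delta''$ at its point $\omega_{a'}$. Pool all these requests and offers, and give them generation 0.

2. In a portal step, consider each request of generation $g$ whose portal and job are on different sides. Lemma 2(b) gives a chain with a point between $\sigma_{ij}$ and the portal. Move the request to the highest point of this chain below the portal. Likewise, for an offer of generation $g$ separated from its machine, take a chain with a point between the portal and $\alpha_i$. Move the offer to the lowest point of this chain above the portal. Pool the moved requests and offers, and give them generation $g+1$.

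3. In each child and at each point, scale the requests down and the offers up so that their totals reach the next powers of $1+\delta''$.

No operation increases $r-o$ in the order $\preceq$. This is immediate except for the replacement in operation 1. For an upward closed set $Y$ that contains a new request on a given chain, let $a$ be the largest marked number with $\omega_a\in Y$. Requests in $Y$ whose corresponding offers are outside $Y$ come from the at most $\delta''a$ machines strictly between $a$ and the next marked number. They total at most $2\delta''a$, which the additional offers of machines $1,\dots,a$ cover.

Next we bound the depth, the generations and the number of portals, inductively along a path from the root. Suppose that the path has $t$ steps, of which $a_g$ are portal steps for generation $g$. Every step creates at most $K$ portals of generation 0. A portal step for $g$ also creates at most $K$ portals of generation $g+1$, and it removes at least $4K$ of generation $g$. Therefore
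$$4a_0\le t,\qquad 4a_{g+1}\le a_g .$$
So at most $t/3$ steps are portal steps. There are at most $\log_{4/3}N$ object steps, which gives $t\le\tau$. Generation $g$ appears only if $4^g\le t$, so $g\le G$ and all points in use are candidates. Portal steps decrease the number of portals, and object steps start with fewer than $16K(G+1)$. Thus there are never more than $17K(G+1)$.

Each request or offer is pooled at most $G+1$ times and rounded at most $\tau$ times. Its amount therefore changes by a factor of at most $\exp(2\delta)$ and stays in the permitted range. Because of the initial stretch, every accepted job is still completed at its leaf. The additional offers of a machine total at most $2\delta''\Lambda\tau=2\delta$ before scaling, so every machine offers at most $T^*$. □

The dynamic program thus finds a good solution for every window. Together with Lemma 1 and (2), this gives the main positive result.

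**Theorem 1.** *For every fixed $\varepsilon>0$, the problem $R^{(3)}|pmtn|\mathrm{Rej}+C_{\max}$ has a deterministic $(1+\varepsilon)$-approximation algorithm with running time $N^{O(\log N(\log\log N)^4)}$.* □

## 3. Two resources

For $d=2$ we keep the reductions that precede Lemma 1. We show that a good solution for a window can be found by guessing $O(\log N)$ bits and rounding a linear program.

The processing time on $M_i$ is linear in the demand vector, and the least processing time is concave. Hence the demand vectors that satisfy the neighbor condition for $M_i$ form a convex cone, and the neighbors of $M_i$ are consecutive when the jobs are sorted by $b_{j1}/b_{j2}$. Cut this order greedily into longest blocks whose jobs have a common neighbor, and use the blocks as layers. A machine with neighbors in blocks $a$ and $a+2$ would contradict the maximality of block $a+1$. So Lemma 1 applies.

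Fix a window $W$, and reject its jobs with $f_j>1$. We divide the other jobs into *lists*.

- A job is *small* if $f_j\le\delta^2$. Choose a fastest machine $M_i$ and a resource $k$ with $b_{jk}/s_{ik}\ge f_j/2$. Small jobs with the same triple $(i,k,b_{jk})$ form a list.
- Every other job is *large*. Let $M_i$ be the common neighbor of its block, and choose $k$ with $b_{jk}/s_{ik}\ge p_{ij}/2$. Large jobs with the same pair $(k,b_{jk})$ form a list.

For a large job we have $\delta^2/2\le b_{jk}/s_{ik}\le mh$. Since the window has $O(1)$ blocks, there are $O(\log N)$ large lists. Sort every list by non-increasing demand for the other resource. Times that complete a job then also complete every later job of its list.

Consider a large list, say with $b_{j2}=b$. Call $M_i$ *near* if $\delta b\le s_{i2}\le2b/\delta^2$. A machine is near for at most $c$ large lists, where $c$ depends only on $\delta$. Put $\kappa=ch^2$. For each value of $s_{i2}$ among the near machines, mark the $\kappa$ machines with the largest $s_{i1}$, or all of them if there are fewer. The *landmarks* of the list are the values $s_{i1}$ of its marked machines, together with the least value $b^\circ$ of $b_{j1}$ in the list.

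Put $\Gamma=2/\delta^3$. There are $O(1)$ landmarks, and $O(1)$ powers of $\rho$ within a factor $\Gamma$ of each. We can therefore cut the list into $O(1)$ consecutive *classes* so that each class either has a single demand vector, or has no landmark in the interval
$$[\,\min b_{j1}/\Gamma,\ \Gamma\max b_{j1}\,], \tag{3}$$
where the minimum and maximum are over the class.

For each class, guess how many jobs of its list, up to the end of the class, are accepted in a solution attaining $E(W)$. The possible guesses are $0,\dots,h-1$ and "at least $h$". This gives $(h+1)^{O(\log N)}$ combinations. For each of them, put $T'=1+2\delta$ and solve
$$\begin{aligned}
\min\ &\textstyle\sum_j(1-y_j)e_j\\
\text{s.t. }&\textstyle\sum_i t_{ij}/p_{ij}=y_j,\quad \sum_it_{ij}\le T'y_j,\quad \sum_jt_{ij}\le T',\\
&0\le y_j\le1,\quad t_{ij}\ge0,\quad t_{ij}=0\text{ if }p_{ij}>h,
\end{aligned} \tag{4}$$
with the guesses imposed on the corresponding sums of the $y_j$. A schedule of makespan 1 does at most a $\delta$ fraction of a job on machines with $p_{ij}>h$. So for the correct guess, the value of (4), including the jobs already rejected, is at most $E(W)$.

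**Lemma 5.** *A feasible solution of (4) can be rounded in polynomial time to a solution with makespan $1+O(\delta)$ and no larger penalty.*

*Proof.* For each list, lay out consecutive half-open intervals of lengths $y_j$, starting at 0. Choose $\theta\in[0,1)$, and accept the jobs whose intervals contain one of $\theta,\theta+1,\dots$. For uniformly random $\theta$, job $J_j$ is accepted with probability $y_j$. We take the best of the $O(n)$ distinct outcomes.

Call the job at $\theta+a$ job number $a$. For $\xi$ in the interval of $J_j$, let $t(\xi)=(t_{ij}/y_j)_i$. This vector has total at most $T'$, and it completes $J_j$ and all later jobs. Its integral over $\xi$ is the load of the list in (4).

In a small list, job number $a\ge1$ receives $\int_{a-1}^at(\xi)\,d\xi$. Job number 0 goes to its fastest machine, where it takes time at most $2b_{jk}/s_{ik}$. For fixed $i$ and $k$, the ratios $b_{jk}/s_{ik}$ of different lists are distinct powers of $\rho$ not exceeding $\delta^2$. So this adds at most $8\delta$ to any load.

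In a large list, job number $a$ receives
$$\int_a^{a+1}t\quad\text{if }a<h,\qquad \delta\int_0^ht\quad\text{if }a=h,\qquad \int_{a-1}^at\quad\text{if }a>h.$$
This uses at most $1+\delta$ times the load of the list, and it completes all jobs with $a\ge h$. By the guesses, every class boundary is an integer or is at least $h$. So for $a<h$, the interval $[a,a+1)$ lies within the class of job number $a$. If this class has a single demand vector, the job is completed.

Otherwise (3) contains no landmark. Suppose that a job $J_{j'}$ of the class uses $M_i$ in (4). Then $s_{i1}\ge\delta b_{j'1}$ and $s_{i2}\ge\delta b$. If $s_{i2}>2b/\delta^2$, then, since the last job of the list is large,
$$b^\circ>\delta^2s_{i1}/2\ge b_{j'1}/\Gamma .$$
This would put $b^\circ$ in (3). Hence $M_i$ is near.

Whenever job number $a$ has time on an unmarked machine, spread this time evenly over the $\kappa$ marked machines with the same second speed. They are at least as fast. Every machine $M_i$ now in use is marked, and its first speed is at least the left end of (3), hence beyond the right end. Thus any two jobs $J_j,J_{j'}$ of the class satisfy $p_{ij}\le p_{ij'}+1/\Gamma\le(1+\delta)p_{ij'}$. Stretching the times by $1+\delta$ therefore completes job number $a$. Before this stretch, the spreading adds at most $chT'/\kappa=\delta T'$ to any load. □

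**Theorem 2.** *The problem $R^{(2)}|pmtn|\mathrm{Rej}+C_{\max}$ has a PTAS.* □

## 4. Negative results

We prove the lower bounds for two, four and three resources, in this order. Each of them extends to larger $d$, because a resource can be divided into two halves. All three start from a gap between two kinds of instances. Given $E>0$ and $0<\eta,\gamma\le1$, a *yes-instance* has a solution with makespan at most 1 and penalty at most $E$. In a *no-instance*, every solution with makespan at most $1+\eta$ has penalty at least $(1+\gamma)E$.

**Lemma 6.** *For $d\ge2$, an approximation algorithm with ratio below $1+\gamma\eta/5$ distinguishes yes-instances from no-instances, after a polynomial time transformation that preserves $d$.*

*Proof.* Scale the penalties so that $E=\eta/4$. Add a machine $M_0$ with speeds $s_0=(H,1/H,\dots,1/H)$, and a job $J_0$ with demands $s_0/d$ and penalty 2. Then $p_{00}=1$. Choose $H$ so large that $p_{i0}\ge1$ and $p_{0j}\ge8/\eta$ for all old machines and jobs. A yes-instance now has optimum at most $1+\eta/4$.

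A solution of cost below $1+(1+\gamma)\eta/4$ accepts $J_0$. Its makespan therefore lies in $[1,1+\eta/2]$, and its penalty is below $(1+\gamma)E$. At most an $\eta/4$ fraction of any old job runs on $M_0$. Deleting $M_0$ and $J_0$ and stretching the rest gives makespan at most $(1+\eta/2)/(1-\eta/4)\le1+\eta$, which is impossible in a no-instance. The ratio of the two cost bounds is at least $1+\gamma\eta/5$. □

**Theorem 3.** *The problem $R^{(2)}|pmtn|\mathrm{Rej}+C_{\max}$ has no FPTAS unless P=NP.*

*Proof.* We reduce from 3-colorability of planar graphs [7]. A visibility representation [15] gives, in polynomial time, disjoint connected sets of cells in a square array, one set for each vertex, such that the sets of adjacent vertices share a cell side. Surround the array by a frame of unused cells.

Give every cell side a set of allowed values. Sides between two cells of one vertex get $\{0\}$. One shared side for each graph edge gets $\{\pm1,\pm2\}$. All others get $\{0,\pm1,\pm2\}$. A 3-coloring gives an integer function on the cells, zero on unused cells, whose differences across sides are allowed. Conversely, any integer function with allowed differences gives a 3-coloring modulo 3.

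Let the corners of the cells be $\{1,\dots,\nu\}^2$. Color the cells like a chessboard, and orient the sides of the black cells clockwise to obtain *arcs*. Let $\mu(z)\le2$ be the number of black cells at corner $z$. For a black cell $Q$, put $\kappa_Q=10$ or $100$ according to the parity of its row. For each arc $(z,z')$ of $Q$ and each allowed value $a$, create a job with *nominal times*
$$\lambda(z')=\tfrac12+10^{-4}(\kappa_Q+a),\qquad\lambda(z)=1-\lambda(z').$$
A set of jobs is *exact* if its nominal times at every corner $z$ sum to $\mu(z)$.

We claim that an exact set exists if and only if the graph is 3-colorable. The integer circulations on the grid are precisely the differences of integer functions on the cells, taken to be zero outside the array. So a coloring selects one job per arc, and these jobs form an exact set.

Conversely, all nominal times are within $0.0102$ of $1/2$, so an exact set has exactly $2\mu(z)\le4$ jobs at $z$. Their terms $\pm(\kappa_Q+a)$ sum to zero, the values $a$ contribute at most 8 in absolute value, and two black cells at $z$ have different $\kappa_Q$. It follows that the four arcs of a black cell $Q$ carry the same number $n_Q$ of jobs, and that $\sum_{Q\ni z}n_Q=\mu(z)$. Some corner has $\mu(z)=1$, and the black cells are connected through their corners. Hence all $n_Q=1$, and the selected values form a circulation. This proves the claim.

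We now define the scheduling instance. Put $H=9\nu^4$. At each corner $\zeta$, place $\mu(\zeta)$ machines with speeds $(1/(H-\zeta_1),\,1/(H-\zeta_2))$, and let $u(\zeta)=\zeta_1^2+\zeta_2^2$. For a job on the arc $(z,z')$, put
$$\ell(\zeta)=\sum_{k=1}^2(z_k+z'_k)(H-\zeta_k),\qquad c=\frac{\lambda(z)}{\ell(z)}+\frac{\lambda(z')}{\ell(z')}.$$
The job has demand vector $c(z+z')$ and penalty $e=\lambda(z)u(z)+\lambda(z')u(z')$. Its processing time at $\zeta$ is $c\,\ell(\zeta)$, so its nominal times complete it.

Let $U=\sum_\zeta\mu(\zeta)u(\zeta)$, and let $E$ be the sum of all penalties minus $U$. One job of value 0 on every arc would have total penalty $U$. Since the allowed sets are symmetric and some have five elements, $E\ge1$. Accepting an exact set gives makespan 1 and penalty $E$.

For the converse, give each job the numbers $v=\ell(z')-u(z)\ge1$ and $w=\ell(z)\ell(z')$. Expanding shows that
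$$r(\zeta):=u(\zeta)+v-\frac w{\ell(\zeta)}=\langle\zeta-z,\zeta-z'\rangle-\frac{(\ell(\zeta)-\ell(z))(\ell(\zeta)-\ell(z'))}{\ell(\zeta)} .$$
Thus $r(z)=r(z')=0$, and consequently $e=wc-v$. At every other corner, the inner product is at least 1 and the last fraction is at most $(4\nu^2)^2/(32\nu^4)$. So $r(\zeta)\ge1/2$ there.

Suppose that each accepted job $J_j$ spends time $t_j(\zeta)$ at $\zeta$. Then $\sum_\zeta t_j(\zeta)/\ell_j(\zeta)=c_j$, and summing over the accepted jobs gives
$$U-\sum_je_j=\sum_\zeta u(\zeta)\Big(\mu(\zeta)-\sum_jt_j(\zeta)\Big)+\sum_{j,\zeta}r_j(\zeta)t_j(\zeta)+\sum_jv_j\Big(1-\sum_\zeta t_j(\zeta)\Big).$$
Assume that the makespan is at most $1+\eta$ and the penalty is at most $E+\eta$. The left side is then at most $\eta$, and each summand on the right is at least $-\eta\nu^{O(1)}$. So each summand has absolute value at most $\eta\nu^{O(1)}$.

Up to such errors, every corner is therefore fully loaded, and every accepted job has length 1 and uses only the two ends of its arc. Its two times nearly satisfy
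$$t(z)+t(z')=1,\qquad t(z)/\ell(z)+t(z')/\ell(z')=c .$$
Since $\ell(z)$ and $\ell(z')$ are distinct integers, this system has determinant at least $1/w$ in absolute value. Hence the times are within $\eta\nu^{O(1)}$ of the nominal times. These are multiples of $10^{-4}$, so for a suitable $\eta=\nu^{-O(1)}$ the accepted set is exact. Lemma 6 with $\gamma=\eta/E$ now shows that an FPTAS would decide 3-colorability. □

For the other two bounds we use the following consequence of Dinur's PCP theorem with quasi-linear size [6] and the linear-size reductions of Papadimitriou & Yannakakis [14]. There are constants $\Delta\ge3$ and $0<\gamma\le1$, and a polynomial time reduction that maps a 3-SAT formula with $\mu$ clauses to a graph and an integer $k$ with these properties:

- The graph has $\nu\le\mu(\log\mu)^{O(1)}$ vertices and maximum degree at most $\Delta$, and $1\le k\le\nu$.
- Its minimum vertex cover has size at most $k$ if the formula is satisfiable, and at least $(1+\gamma)k$ otherwise.

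Put $\eta_0=1/(4\Delta+30)$ and $B=32\Delta^2\nu/\eta_0$. A *wiring* of the graph is an instance made of groups of identical jobs and groups of identical machines, as follows. Every vertex has one machine and one job of penalty 1, which are called adjacent. Every edge has a path of adjacent groups between the machines of its ends. This path alternates between $r\le15$ job groups and $r-1$ *inner* machine groups, and its jobs have penalty $2\nu$.

For a machine group $I$ and a job group $J$, let $p$ be the processing time of one job. Let $q=p|J|/|I|$ be the load when $J$ is spread evenly over $I$. We require two properties.

- **(W1)** Adjacent groups have $p\le q$. Moreover $q\in[1,1+2/B]$, except that $\Delta q\in[1,1+2/B]$ for the job group of an edge on a vertex machine.
- **(W2)** All other pairs have $\max\{p,q\}\ge B/(2\Delta)$.

**Lemma 7.** *Divide the processing times of a wiring by $1+2/B$, and put $E=k$ and $\eta=\eta_0/2$. The result is a yes-instance if the formula is satisfiable, and a no-instance otherwise.*

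*Proof.* We argue before the division. Given a vertex cover, reject its vertex jobs. On each path, spread every job group over the next machine group in the direction of a covered end. By (W1), the makespan is at most $1+2/B$.

Conversely, take a solution with makespan at most $1+\eta_0$ and penalty below $(1+\gamma)k$. It accepts all jobs on the paths. The bounds on job lengths and loads in (1) allow at most a fraction $2/\max\{p,q\}$ of $J$ on $I$. There are at most $8\Delta\nu$ machine groups. So by (W2), at most a fraction $\eta_0$ of any job group runs on non-adjacent machines.

Suppose that both vertex jobs of some edge are accepted. Each leaves time at most $2\eta_0$ on its machine, which suffices for a fraction of at most $2\Delta\eta_0$ of a job group. Counting fractions of job groups along the path gives
$$r(1-\eta_0)\le(r-1)(1+\eta_0)+4\Delta\eta_0 .$$
This implies $1\le(4\Delta+29)\eta_0$, which is false. So the rejected vertices form a cover of size below $(1+\gamma)k$, and the formula is satisfiable. Finally, $(1+\eta)(1+2/B)\le1+\eta_0$. □

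With four resources, single jobs and machines suffice. Number the vertices and the edges by positive integers below some $K$.

- The machine of vertex $v$ has speeds $2\Delta(B^v,B^{-v},B^K,B^K)$, and its job demands one quarter of this vector.
- Edge $e$ has one inner machine with speeds $2(B^K,B^K,B^e,B^{-e})$.
- The job between these two machines has demands $(B^v,B^{-v},B^e,B^{-e})$.

Substitution gives (W1). For every non-adjacent pair, some exponent of the job exceeds that of the machine, which gives (W2). Lemmas 6 and 7 yield the following.

**Theorem 4.** *There is a constant $\varepsilon_0>0$ such that, for every $d\ge4$, it is NP-hard to approximate $R^{(d)}|pmtn|\mathrm{Rej}+C_{\max}$ within $1+\varepsilon_0$.* □

With three resources we use both alternatives in (W2). A job group can be kept off a machine group because it has too much work in total, or because each of its jobs would run too long. The group sizes let us control these two obstacles separately.

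**Lemma 8.** *A wiring with three resources can be constructed in time $2^{O(\sqrt\nu\log\nu)}$.*

*Proof.* Put $R=\lceil\sqrt\nu\,\rceil$ and $Z=2\Delta R$. Partition the vertices into rows $1,\dots,R$ of at most $R$ vertices each. Color the edges greedily with $1,\dots,Z$ so that edges touching a common row get different colors.

We first replace every edge by a path of *links* between *hubs*. Every vertex is a hub, and an edge within a row is a single link. An edge $uv$ of color $c$ between different rows $a$ and $a'$ becomes the path
$$u,\quad P(a,c),\quad Q(a,c),\quad Q(a',c),\quad P(a',c),\quad v.$$
By the coloring, its four new hubs belong to no other edge. The links $P(a,c)Q(a,c)$ are *long*, and all others are *short*.

Arrange the hubs in blocks on a line. First comes one block for each row $a$, in decreasing order of $a$. It holds the vertices of the row, and the hubs $P(a,c)$ in decreasing order of $c$. Then comes one block for each color $c$, in increasing order of $c$. It holds the hubs $Q(a,c)$ in increasing order of $a$. Every short link lies within a block, and a block has at most $Z$ short links.

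In this order, give the hubs disjoint intervals $[l,l']$ with $l<l'$ and integer ends of size $O(\nu)$. Every link gets its own integer *position* in the interior of the interval of each of its two hubs.

We also give every link a label $(X,Y)$. The long link $P(a,c)Q(a,c)$ gets $(a,Z+c)$. The $j$th short link of a block gets $(Z+j,\,Z+1-j)$. These labels have the following property.

> (∗) If a link with label $(X',Y')$ has a position between the two positions of another link with label $(X,Y)$, then $X'<X$ or $Y'<Y$.

Indeed, the label of a short link is incomparable with those of all long links and of all other short links in its block. For two long links with $a'\ge a$ and $c'\ge c$, the hub $P(a',c')$ is left of $P(a,c)$, and $Q(a',c')$ is right of $Q(a,c)$.

The *level* of a link is $\lambda=X-Y+2Z$, which lies between 1 and $4Z$. Every hub becomes one machine. A link with positions $t<t'$ becomes the following sequence between its hubs: an end job group at $t$, a machine group called the port at $t$, a middle job group, the port at $t'$, and an end job group at $t'$. Each edge thus has at most 15 job groups.

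A group with exponent vector $\xi$, level $\lambda$ and factor $\phi$ has $B^\lambda$ members, each with the speed or demand vector $\phi\,(B^{\xi_k-\lambda})_{k=1,2,3}$. Table 2 lists the groups.

**Table 2.** The wiring with three resources. The values $X$ and $\lambda$ are those of the group's link.

| Group | $\xi$ | Level | Factor |
|---|---|---|---|
| hub machine on $[l,l']$ | $(0,l',-l)$ | 0 | $\Delta$ for a vertex, otherwise 1 |
| port at $t$ | $(X,t,-t)$ | $\lambda$ | 2 |
| vertex job on $[l,l']$ | $(0,l',-l)$ | 0 | $\Delta/3$ |
| end jobs at $t$ | $(0,t,-t)$ | $\lambda$ | 1 |
| middle jobs for $t<t'$ | $(X,t,-t')$ | $\lambda$ | 1 |

For a machine group $I$ and a job group $J$ we have
$$q=\frac{\phi_J}{\phi_I}\sum_{k=1}^3B^{\xi_{Jk}-\xi_{Ik}},\qquad p=q\,B^{\lambda_I-\lambda_J}.$$
Adjacent groups satisfy $\lambda_I\le\lambda_J$ and $\xi_J\le\xi_I$. Their exponent vectors agree in three coordinates for a vertex job, in exactly one for end jobs on their hub, and in exactly two on a port. This gives (W1).

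For (W2), note that $q\ge B/\Delta$ unless $\xi_J\le\xi_I$. For vertex jobs and end jobs, $\xi_J\le\xi_I$ holds only on adjacent groups. For middle jobs, it holds on a non-adjacent group only if this is a port of another link, with position between $t$ and $t'$ and with $X'\ge X$. Then (∗) gives $Y'<Y$, and the first resource alone contributes
$$\tfrac12B^{(X-\lambda)-(X'-\lambda')}=\tfrac12B^{Y-Y'}\ge B/2$$
to $p$. This proves (W2).

There are $O(\nu)$ groups with at most $B^{4Z}$ members each, and every number has $O(\nu\log\nu)$ bits. The time bound follows. □

We can now show that the running time in Theorem 1 is nearly optimal.

**Theorem 5.** *There are constants $\varepsilon_0>0$ and $C$ such that, under ETH, no $(1+\varepsilon_0)$-approximation algorithm for $R^{(3)}|pmtn|\mathrm{Rej}+C_{\max}$ runs in time $N^{O(\log N/(\log\log N)^C)}$. In particular, under ETH the problem has no PTAS.*

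*Proof.* Take $0<\varepsilon_0<\gamma\eta_0/10$. By Lemmas 6, 7 and 8, such an algorithm decides a formula with $\mu$ clauses on an instance with $\log N\le\sqrt\mu\,(\log\mu)^c$, for some constant $c$. The instance is built in time $2^{o(\mu)}$. For $C>2c$ we have $\log^2N/(\log\log N)^C=o(\mu)$, so the algorithm also takes time $2^{o(\mu)}$. This contradicts ETH. □
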